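\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath, amssymb}
\usepackage[T1]{fontenc}

\newcommand{\vt}{\boldsymbol}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Network size computation by system identification:\\
Sharp worst-case bounds on the field size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the algorithm of Garin and Yuan, $n$ anonymous agents run a linear system over the finite field $\F_q$ and obtain $n$ from the rank of a Hankel matrix. The graph is strongly connected with self-loops, and the weights and initial states are independent and uniform. The probability that some agent sees a wrong rank was known to be at most $(n^3+n)/(2q)$. We reduce this bound to $n(n+17)/(2q)$, and we show that the leading term, including its constant, is optimal. We also prove the bound $6n/q+4sn^{s+1}/q^s$ for $s$-connected graphs, and the bound $(\Delta/2+7)n/q$ for graphs with a bidirectional spanning tree of degree at most $\Delta$. In particular, a field of size linear in $n$ suffices for constant success probability on undirected networks of bounded degree. The resulting field sizes $n^2$, $n^{1+1/s}$ (for fixed $s$) and $\Delta n$ have the optimal order for the worst graph of each class. We finally give a stopping rule which carries these guarantees over to the output of the algorithm, with an additional error probability of at most $n^2/q^2$.
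\end{abstract}

\section{Introduction}
Agents without identifiers and without a leader cannot in general determine their own number with certainty (see \cite{HOT} for the limits of anonymous computation). Randomization offers two ways around this obstacle. One is to estimate the size statistically, as in \cite{VPS}. The other is to aim at the exact size and to accept a small probability of error.

In \cite{GY}, Garin and Yuan take the second route. The agents run a random linear system over $\F_q$, and each of them identifies the order of the system from its own trajectory. A message is a single field element, so $q$ determines the cost of communication. Theorem~2 of \cite{GY} bounds the probability of a wrong order by $n^2/q$ at one given agent, and by $(n^3+n)/(2q)$ over all agents. The proof builds on the theory of structural controllability over finite fields of Sundaram and Hadjicostis \cite{SH}, and on the Schwartz--Zippel lemma. The simulations in \cite{GY} suggest that much smaller fields suffice, and the effect of the topology is left open there.

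We are not aware of a later improvement of these two bounds. Subsequent work on recovering the size of a network from a rank, such as \cite{Porfiri,Tang}, deals with real-valued signals. The controllability of random systems has been studied for unstructured matrices over $\F_q$ \cite{HJL}, and in characteristic zero through the eigenvectors of the matrix \cite{LO}. For random matrices over $\F_q$ with prescribed zeros, \cite{Salmond} bounds the probability of full rank. This concerns one fixed eigenvalue, whereas observability concerns all eigenvalues, in all extension fields. Deterministic counting in at most $2n-1$ rounds is possible in a different model, with leaders, knowledge of out-degrees and messages of unrestricted size \cite{DV}.

In this paper, we determine the field size that the random system of \cite{GY} needs in the worst case, over all admissible graphs and over two subclasses. The setup is recalled in the following subsection. The bound for arbitrary graphs is stated in Sect.~\ref{sec:general}, and the bounds depending on the topology in Sect.~\ref{sec:topology}. Sect.~\ref{sec:implement} deals with the stopping rule, and Sect.~\ref{sec:examples} gives matching examples. All proofs are in the appendix.

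\subsection{Problem setup}
The communication graph $\G$ is directed, with vertex set $V=\{1,\dots,n\}$, $n\ge2$. Throughout the paper, $\G$ is strongly connected and has a self-loop at each vertex. We denote by $m$ its number of edges, self-loops included.

The matrix $A$ has $A_{uv}=0$ unless $v\to u$ is an edge. Its other $m$ entries (the weights) and the entries of $\vt x(0)$ are independent and uniform in $\F_q$, where $q$ is any prime power. The agents run $\vt x(k+1)=A\vt x(k)$. Agent $r$ observes $y^{(r)}(k)=x_r(k)$, which defines the Hankel matrices
\[ H^{(r)}_j=\big[\,y^{(r)}(a+b)\,\big]_{a,b=0}^{j-1}\,. \]
The quantity to be bounded is the failure probability
\[ \eps(\G,q)=\prob\Big(\rank H^{(r)}_n<n \text{ for some } r\in V\Big)\,. \]

\subsubsection*{Notation}
Vectors are in boldface, and $\vt e_r$ is the $r$th unit vector. We write $\K$ for the algebraic closure of $\F_q$. The submatrix with rows $I$ and columns $J$ is $A[I,J]$, and $A[I]=A[I,I]$. The empty matrix has determinant $1$. For $S\subseteq V$, the set of vertices receiving an edge from $S$ is $N[S]$. It contains $S$, and we let $\partial S=N[S]\sm S$. A \emph{bridge} is an edge which is the only edge leaving some set $S$. Paths, walks and vertex degrees ignore self-loops.

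\section{Counting agents on an arbitrary graph}
\label{sec:general}

\subsection{The main idea}
Agent $w$ can observe the system exactly when no eigenvector of $A$ vanishes at $w$. We therefore study eigenvectors, and we separate two kinds of eigenvalues.

If $\lambda\notin\F_q$ and $v_k\neq0$, the $k$th equation of $A\vt v=\lambda\vt v$ imposes at least two conditions over $\F_q$ on the $k$th row of $A$. For this reason such eigenvalues contribute little to the failure probability, whatever the graph.

If $\lambda\in\F_q$, then $\lambda I-A$ has the same distribution as $A$, thanks to the self-loops. Hence it is enough to understand $\lambda=0$.

This leads to a question about only two determinants. Fix a vertex $r$, and let $\beta_r$ be the probability that
\begin{equation}\label{eq:X}
\det A=\det A[V\sm\{r\}]=0
\end{equation}
and that all bridges have non-zero weight.

\begin{proposition}\label{prop:reduction}
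For every vertex $r$,
\[ \eps(\G,q)\le q\beta_r+\frac{5n-4}{q}+\frac{9n^2}{2q^2}\,. \]
$\hfill\square$
\end{proposition}

\subsection{A guarantee for all agents}
Equations (\ref{eq:X}) define an algebraic set of codimension two. We show that it has at most $\binom n2$ irreducible components, apart from those on which a bridge has weight zero. Each contributes about $q^{-2}$ to $\beta_r$, and this gives our main result.

\begin{theorem}\label{thm:general}
Let $\G$ be strongly connected, with self-loops at all its $n$ vertices. Then
\[ \eps(\G,q)\le\frac{n(n+17)}{2q}\,. \]
$\hfill\square$
\end{theorem}

For $n\ge5$ this is smaller than the bound of \cite{GY} for all agents. For $n\ge18$ it is also smaller than the bound of \cite{GY} for a single agent.

\section{Counting agents with smaller fields}
\label{sec:topology}
A quadratic field size is needed when many agents depend on a single neighbor, as in a star. Two different assumptions on $\G$ exclude this situation. Both are used only in the analysis, and the agents run the same system as before.

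We call $\G$ \emph{$s$-connected} if $n>s$ and $\G$ remains strongly connected after the removal of fewer than $s$ vertices.

\begin{theorem}\label{thm:connected}
Let $s\ge1$, and let $\G$ be $s$-connected, with self-loops at all vertices. Then
\[ \eps(\G,q)\le\frac{6n}{q}+\frac{4s\,n^{s+1}}{q^{s}}\,. \]
$\hfill\square$
\end{theorem}

A spanning tree is \emph{bidirectional} if $\G$ contains each of its edges in both directions.

\begin{theorem}\label{thm:tree}
Let $\Delta\ge2$. Let $\G$ have self-loops at all vertices and a bidirectional spanning tree with degrees at most $\Delta$. Then
\[ \eps(\G,q)\le\Big(\frac\Delta2+7\Big)\frac nq\,. \]
$\hfill\square$
\end{theorem}

The edges outside the tree are arbitrary, and may be one-way. In particular, Theorem~\ref{thm:tree} covers every connected undirected network with degrees at most $\Delta$.

\section{Algorithm implementation}
\label{sec:implement}
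An agent does not know which Hankel matrix is $H_n$, so it needs a stopping rule. In \cite{GY} it stops at the first singular $H_j$. This can happen too early even if $H_n$ is invertible, contrary to Proposition~1 of \cite{GY} (on which Theorem~2 of \cite{GY} does not depend). For instance, if $n=2$, $A$ swaps the two coordinates and $\vt x(0)=\vt e_2$, then $H^{(1)}_1=0$ while $H^{(1)}_2$ is invertible.

We therefore consider the following rule, with an integer margin $\zeta\ge1$. Agent $r$ returns the least $j\ge0$ for which there is a monic polynomial $Q(z)=\sum_i Q_iz^i$ of degree $j$ over $\F_q$ with
\begin{equation}\label{eq:stop}
\sum_{i=0}^jQ_i\,y^{(r)}(k+i)=0,\qquad 0\le k<j+\zeta\,.
\end{equation}
Call this value $\tilde n_r$. The choice $\zeta=1$ is the rule of \cite{GY}, because a null vector of the first singular Hankel matrix has a non-zero last entry. Condition (\ref{eq:stop}) says that the first $2j+\zeta$ outputs have linear complexity at most $j$. For fixed $\zeta$, the Berlekamp--Massey algorithm \cite{Massey} tests it online with $O(n)$ stored field elements and $O(n^2)$ operations in total.

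Waiting for a margin is the early termination technique of computer algebra, analyzed over small fields by Eberly \cite{Eberly}. The next proposition is a simple version of that idea, which we prove for completeness.

\begin{proposition}\label{prop:stop}
If the agents keep iterating, then
\begin{align*}
\prob(\tilde n_r\ne n)&\le\eps(\G,q)+n\,q^{-\zeta}\quad\text{for each } r,\\
\prob(\exists r:\tilde n_r\ne n)&\le\eps(\G,q)+n^2q^{-\zeta}\,.
\end{align*}
$\hfill\square$
\end{proposition}

With $\zeta=2$, except with probability $\eps(\G,q)+n^2/q^2$, all agents return $n$ at the same time $2n+1$. The second bound thus remains valid if each agent halts as soon as it has an answer.

\section{Examples and discussions}
\label{sec:examples}
The following graphs show how far the three theorems could be improved. All their edges are bidirectional, and all vertices have self-loops.

\begin{proposition}\label{prop:lower}
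(a) For the star with $n$ vertices,
\[ \eps(\G,q)\ge1-e^{-n^2/(2q)}\,. \]
(b) For the complete bipartite graph $K_{s,n-s}$ with $n>2s$, which is $s$-connected,
\[ \eps(\G,q)\ge1-e^{-c_sn^{s+1}/q^s},\quad c_s=4^{-s}(2s+2)^{-s-1}. \]
(c) For the tree with $n=b(\Delta-1)$ vertices obtained by attaching $\Delta-2$ leaves to each vertex of a path with $b$ vertices,
\[ \eps(\G,q)\ge1-e^{-(\Delta n/2-2)/q}\,. \]
$\hfill\square$
\end{proposition}

Theorem~\ref{thm:general} and part (a) give
\[ \max_{\G}\eps(\G,q)=(1+o(1))\frac{n^2}{2q} \]
when $n\to\infty$ and $q/n^2\to\infty$. Moreover, for a fixed failure probability and large $n$, the field size which is necessary and sufficient for a whole class of graphs has the order shown in Table~\ref{table}.

\begin{table}[ht]
\caption{Order of the field size for which all agents see rank $n$ with a prescribed constant probability.}
\label{table}
\begin{center}
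\begin{tabular}{l|c|c}
\hline
Class of graphs & From \cite{GY} & Optimal\\
\hline
strongly connected & $n^3$ & $n^2$\\
$s$-connected, $s$ fixed & $n^3$ & $n^{1+1/s}$\\
undirected, degrees at most $\Delta<n$ & $n^3$ & $\Delta n$\\
\hline
\end{tabular}
\end{center}
\end{table}

The simulations of \cite{GY} use a ring which contains a bidirectional Hamiltonian path. Theorem~\ref{thm:tree} gives $\eps(\G,q)\le8n/q$ for this graph, and with the original stopping rule a given agent errs with probability at most $9n/q$. This proves that a linear field size suffices, as observed in \cite{GY}, although our constant does not reach the value $q\approx2n$ tested there. For $n=400$, $q=10007$ and $\zeta=2$, all agents are correct with probability above $0.67$. For the same $n$, the bound of \cite{GY} for all agents gives no information until $q$ exceeds $3.2\cdot10^7$.

Our lower bounds concern this algorithm and particular graphs of each class. We do not determine the field size needed by every individual graph, nor the exact worst-case probability when $q$ is a constant multiple of $n^2$.

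\appendix[\textbf{Proofs}]
As noted in \cite{GY}, $H^{(w)}_n$ is the product of the observability matrix of $(A,\vt e_w^T)$ and the controllability matrix of $(A,\vt x(0))$. By the Popov--Belevitch--Hautus test over $\K$, it is invertible if and only if no right eigenvector of $A$ vanishes at $w$ and no left eigenvector $\vt u$ has $\vt u^T\vt x(0)=0$.

Transposing $A$ amounts to reversing $\G$, which preserves strong connectivity, $s$-connectivity and bridges. The vertex $r$ is fixed from now on. We let
\[ M(z)=zI-A,\quad \chi=\det M,\quad \Gamma=\adj M\,. \]
Then $M\Gamma=\Gamma M=\chi I$. The $k$th column of $\Gamma$ does not involve the $k$th row of $A$, and the off-diagonal entries of $\Gamma$ have degree at most $n-2$. An eigenvalue $\lambda\in\K$ of $A$ is called \emph{bad} if $\Gamma(\lambda)\vt e_r$ has a zero entry. We start with four lemmas.

\begin{lemma}\label{lem:transfer}
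Let $\E$ be the event that none of the $\Gamma_{kr}$ and $\Gamma_{rk}$, $k\in V$, is the zero polynomial. Then $\prob(\E)\ge1-2(n-1)/q$, and on $\E$ all bridges have non-zero weight.
\end{lemma}

\textbf{Proof}:
Let $d_k$ be the distance from $r$ to $k$, and let $\gamma_k=(A^{d_k})_{kr}$. Since $\Gamma/\chi=\sum_{j\ge0}A^jz^{-j-1}$, we have $\Gamma_{kr}\not\equiv0$ whenever $\gamma_k\ne0$. Now $\gamma_r=1$, and for $k\neq r$
\[ \gamma_k=\sum_{j\to k,\ d_j=d_k-1}A_{kj}\gamma_j\,. \]
Reveal the rows of $A$ by non-decreasing $d_k$. If all previous $\gamma_j$ are non-zero, then $\gamma_k$ is uniform. Thus some $\gamma_k$ vanishes with probability at most $(n-1)/q$. Transposition gives the same bound for the $\Gamma_{rk}$.

If the only edge leaving $S$ has weight zero, then $\Gamma_{uv}\equiv0$ for all $v\in S$ and $u\notin S$. One of $u,v$ can be taken equal to $r$, so $\E$ fails.
$\hfill\blacksquare$\\

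\begin{lemma}\label{lem:row}
Fix $\lambda\in\K$ and $\vt v\in\K^n$ with $v_k\ne0$. The probability, over the $k$th row of $A$, that $(M(\lambda)\vt v)_k=0$ is at most $1/q$. If $\lambda\notin\F_q$, it is at most $1/q^2$.
\end{lemma}

\textbf{Proof}:
The sum $\sum_jA_{kj}v_j/v_k$ is uniform on an $\F_q$-subspace of $\K$, which contains $1$ because of the self-loop. The event is that this sum equals $\lambda$. If the subspace contains some $\lambda\notin\F_q$, its dimension is at least two.
$\hfill\blacksquare$\\

\begin{lemma}\label{lem:irrational}
The probability that $\E$ holds and $A$ has a bad eigenvalue outside $\F_q$ is at most $7n^2/(2q^2)$.
\end{lemma}

\textbf{Proof}:
Such an eigenvalue $\lambda$ falls into one of three cases. In each case we find a short list of candidates $(\lambda,\vt v)$ which does not depend on one row, and we apply Lemma~\ref{lem:row} to that row.

\emph{Case 1: $\Gamma_{rr}(\lambda)\ne0$.}
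Then $\Gamma_{wr}(\lambda)=0$ for some $w\ne r$. Given all rows except the $r$th, the non-zero polynomials $\Gamma_{wr}$, $w\neq r$, have at most $n^2$ roots in total. Each root $\lambda$ determines $\vt v=\Gamma(\lambda)\vt e_r$, and we need $v_r\ne0$ and $(M(\lambda)\vt v)_r=\chi(\lambda)=0$. This case has probability at most $n^2/q^2$.

\emph{Case 2: $\Gamma_{rr}(\lambda)=0$ and $\Gamma_{kk}(\lambda)\ne0$ for some $k$.}
The matrix $\Gamma(\lambda)$ has rank one, so $\Gamma_{rk}(\lambda)\Gamma_{kr}(\lambda)=0$. Suppose that $\Gamma_{rk}(\lambda)=0$. Given all rows except the $k$th, there are at most $n$ such $\lambda$, and we apply Lemma~\ref{lem:row} to $\vt v=\Gamma(\lambda)\vt e_k$. The other possibility is its transpose. Summing over $k$, this case has probability at most $2n^2/q^2$.

\emph{Case 3: $\Gamma_{kk}(\lambda)=0$ for all $k$.}
Let $V_t=\{1,\dots,t\}$. Take the least $t$ such that the determinant of $M(\lambda)[V_t]$ and all its principal minors of order $t-1$ vanish. Then $2\le t\le n$, and $\lambda$ is an eigenvalue of $A[V_{t-1}]$. By minimality of $t$, there is a least $j<t$ such that $M(\lambda)[V_{t-1}\sm\{j\}]$ is invertible. The singular matrix $M(\lambda)[V_t\sm\{j\}]$ therefore has a unique null vector $\vt v$ with $v_t=1$, which we extend by zeros. The first $t-1$ rows of $A$ leave at most $t-1$ choices of $\lambda$, and for each of them they determine $j$ and $\vt v$. Since $(M(\lambda)\vt v)_t=0$, this case has probability at most $\sum_t(t-1)/q^2\le n^2/(2q^2)$.
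$\hfill\blacksquare$\\

\begin{lemma}\label{lem:cofactors}
The vector $(\adj A)\vt e_r$ has a zero entry with probability at most $2(n-1)/q+n^2/q^2$.
\end{lemma}

\textbf{Proof}:
Number the vertices by non-increasing distance from $r$. Then $r=n$, and each $k<n$ has an in-neighbor $p>k$. Let $W_k$ be the quotient of $\F_q^n$ by the span of the first $k$ rows of $A$, and write $\bar{\vt e}_w$ for the class of $\vt e_w$.

We reveal the rows $k=1,\dots,n-1$ in turn. Step $k$ \emph{succeeds} if $\bar{\vt e}_{k+1},\dots,\bar{\vt e}_n$ form a basis of $W_k$ and no $\bar{\vt e}_w$, $w\in V$, is zero in $W_k$. We stop at the first failure. If all steps succeed, the first $n-1$ rows are independent and their kernel is spanned by $\vt v=(\adj A)\vt e_n$. Taking the product with $\vt v$ identifies $W_{n-1}$ with $\F_q$, so all $v_w$ are non-zero.

Suppose that step $k$ is reached. The class $\bar{\vt a}$ of row $k$ in $W_{k-1}$ is uniform on the span $U$ of the $\bar{\vt e}_j$ with $j\to k$. This span contains the independent vectors $\bar{\vt e}_k$ and $\bar{\vt e}_p$. The step can fail in only two ways: either $\bar{\vt a}$ lies on the line spanned by some $\bar{\vt e}_w$, or its first coordinate in the basis $\bar{\vt e}_k,\dots,\bar{\vt e}_n$ is zero.

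If $\dim U\ge3$, the failure probability is at most $n/q^2+1/q$, and we set $\ell_k=1$. If $\dim U=2$, let $\ell_k$ be the number of distinct lines in $U$ spanned by vectors $\bar{\vt e}_w$. The second kind of failure now puts $\bar{\vt a}$ on the line of $\bar{\vt e}_p$, so the failure probability is at most $\ell_k/q$. Upon success, these $\ell_k$ lines become a single line of $W_k$.

The number of distinct lines spanned by the $\bar{\vt e}_w$ starts at $n$. It is at least $\ell_k$ before step $k$, and it drops by at least $\ell_k-1$ if the step succeeds. Hence, in every run, the steps which are reached satisfy $\sum_k(\ell_k-1)\le n-1$, and so $\sum_k\ell_k\le2(n-1)$. The probability of a failure is the expected sum, over these steps, of the conditional failure probabilities. Each of these is at most $\ell_k/q+n/q^2$, which gives the claim.
$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:reduction}}:
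Suppose that $A$ has no bad eigenvalue. For each eigenvalue $\lambda$, the matrix $M(\lambda)$ then has rank $n-1$, and its kernel is spanned by $\Gamma(\lambda)\vt e_r$, which has no zero entry. There are at most $n$ left eigenvectors up to scaling, and each annihilates $\vt x(0)$ with probability at most $1/q$. For such an $A$, the failure probability is thus at most $n/q$.

It remains to consider bad eigenvalues $\lambda\in\F_q$. For each fixed $\lambda$, the matrix $M(\lambda)$ is distributed as $A$. By Lemma~\ref{lem:transfer}, the probability that $\E$ holds and $\chi(\lambda)=\Gamma_{rr}(\lambda)=0$ is at most $\beta_r$. By Lemma~\ref{lem:cofactors}, followed by Lemma~\ref{lem:row} for row $r$, the probability that $\lambda$ is a bad eigenvalue with $\Gamma_{rr}(\lambda)\ne0$ is at most
\[ \frac1q\Big(\frac{2(n-1)}q+\frac{n^2}{q^2}\Big)\,. \]
Sum over the $q$ values of $\lambda$, and add $n/q$ and the bounds of Lemmas~\ref{lem:transfer} and~\ref{lem:irrational}.
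$\hfill\blacksquare$\\

For the next two proofs we regard $A$ as a point of $\K^m$. For an algebraic set $Z\subseteq\K^m$, let $\deg Z$ be the sum of the degrees of its irreducible components. We use the following classical facts.

\begin{lemma}\label{lem:bezout}
(i) If $h$ has degree at most $D$, with $D\ge1$, then $\deg(Z\cap\{h=0\})\le D\deg Z$.

(ii) If $Z$ has codimension at least $c$, then $\prob(A\in Z)\le q^{-c}\deg Z$.

(iii) If $Z$ has codimension at least $c$ and is defined by polynomials of degree at most $n$, then $\prob(A\in Z)\le(n/q)^c$.
\end{lemma}

Parts (i) and (ii) are Theorems~1.1 and~2.1 of \cite{LR}, which do not require $Z$ to be defined over $\F_q$. For (iii), choose $c$ linear combinations over $\K$ of the defining polynomials, each not identically zero on any component of the zero set of the previous ones. This is possible because those components have codimension less than $c$ and $\K$ is infinite. The resulting set contains $Z$, has codimension at least $c$, and has degree at most $n^c$.

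We also use a standard dimension count. For $\emptyset\neq S\subseteq V$, let $I_S$ be the set of pairs $(A,[\vt v])$ with $A\vt v=0$, where $\vt v\in\K^n$ has support exactly $S$ and is taken up to scaling. For fixed $\vt v$, each row in $N[S]$ is subject to one non-trivial linear condition. So $I_S$ is a vector bundle over a torus of dimension $|S|-1$. It is irreducible, and
\begin{equation}\label{eq:dim}
\dim I_S=m-1-|\partial S|\,.
\end{equation}
Let $Y_S$ be the closure of the projection of $I_S$ to $\K^m$. Every $A\in Y_S$ has a non-zero null vector supported within $S$.\\

\textbf{Proof of Theorem~\ref{thm:general}}:
Let $X\subseteq\K^m$ be defined by (\ref{eq:X}), so that $\deg X\le n^2$. We describe its components, bound the probability of each, and then count them.

\emph{Step 1: the components.}
A matrix belongs to $X$ if and only if it has a non-zero right or left null vector vanishing at $r$. This is clear if its rank is $n$ or at most $n-2$. In rank $n-1$ it follows from $\adj A=\vt v\vt u^T$, where $\vt v$ and $\vt u$ span the two kernels.

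Hence $X$ is the union of the sets $Y_S$ with $\emptyset\ne S\subseteq V\sm\{r\}$ and of their analogues for $A^T$. Strong connectivity gives $\partial S\ne\emptyset$, so by (\ref{eq:dim}) these sets have dimension at most $m-2$. Every component of $X$ has dimension at least $m-2$, since $X$ is defined by two equations.

Call a non-empty set $S\subseteq V\sm\{r\}$ \emph{tight} if $|\partial S|=1$. We have shown that each component of $X$ is, up to transposition, a set $Y_S$ with $S$ tight and $\dim Y_S=\dim I_S=m-2$. Fix one such representation for each component, and call the component \emph{right} or \emph{left} according to whether it uses $A$ or $A^T$. By symmetry we discuss right components.

The map $I_S\to Y_S$ has finite non-empty generic fibers. In a linear space of vectors supported within $S$, those with support exactly $S$ form a Zariski-open subset. Therefore:
\begin{itemize}
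\item[($*$)] there is $A^*\in Y_S$ whose null vectors supported within $S$ form a line, spanned by a vector with support exactly $S$.
\end{itemize}

\emph{Step 2: the probability of a component.}
By ($*$), we can delete two of the $|S|+1$ rows of $A^*[N[S],S]$, say $i$ and $j$, and be left with $|S|-1$ independent rows. Let $\vt c(A)\in\K^S$ be the vector of signed maximal minors of $A[N[S]\sm\{i,j\},S]$. Then $\vt c(A^*)$ has no zero entry. Choose $a,b\in S$ with $a\to i$ and $b\to j$, and let $h=c_ac_b$. This polynomial has degree at most $2n$, does not involve rows $i$ and $j$, and is not identically zero on $Y_S$.

If $A\in Y_S$ and $h(A)\ne0$, then rows $i$ and $j$ both annihilate $\vt c(A)$. Given the other rows, this has probability $q^{-2}$. The remaining set $Y_S\cap\{h=0\}$ has codimension at least three. Lemma~\ref{lem:bezout} gives
\begin{equation}\label{eq:component}
\prob(A\in Y_S)\le\frac1{q^2}+\frac{2n\deg Y_S}{q^3}\,.
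\end{equation}

\emph{Step 3: tight sets and pairs of vertices.}
Discard the components on which the weight of some bridge is identically zero, as they do not contribute to $\beta_r$. We claim that at most $\binom n2$ components remain. We will charge them to pairs of distinct vertices, using two definitions.

A tight set $S$ \emph{owns} the pair $\{i,j\}$ if it is minimal among the tight sets with $\{i,j\}\subseteq N[S]$. A pair has at most one owner, by the usual uncrossing argument. Indeed, if $S$ and $S'$ both own it, then $r\notin S\cup S'$ gives $|N[S\cup S']|\ge|S\cup S'|+1$, and so
\[ 2\le|N[S]\cap N[S']|\le|S\cap S'|+1\,. \]
Thus $S\cap S'\ne\emptyset$, and $N[S\cap S']$ has at least $|S\cap S'|+1$ elements. It must then equal $N[S]\cap N[S']$. Hence $S\cap S'$ is tight and $\{i,j\}\subseteq N[S\cap S']$, which forces $S=S'$.

A pair $\{i,j\}$ is \emph{separated} if some vertex $z\notin\{i,j\}$ lies on every walk of positive length which starts and ends in $\{i,j\}$. This notion is unchanged when $\G$ is reversed. Let $L$ be the number of separated pairs.

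Consider a remaining right component $Y_S$, with $\partial S=\{w\}$. A walk starting in $S$ stays in $S$ until it meets $w$, and every vertex of $S$ has a path to $w$ inside $S\cup\{w\}$. A \emph{source} is a strongly connected component $C$ of the subgraph induced by $S$ which receives no edge from $S\sm C$.

A null vector with support $S$ restricts to a null vector of $A[C]$, so $\det A[C]=0$ on $Y_S$ for each source $C$. These determinants are non-zero polynomials in disjoint sets of variables. Since $Y_S$ has codimension two, there are at most two sources.

If the sources are two singletons $\{i\}$ and $\{j\}$, we call the component \emph{linear}. Then $Y_S=\{A_{ii}=A_{jj}=0\}$ by dimension, and $\{i,j\}$ is separated by $w$. Hence there are at most $L$ linear components, right and left together.

In Steps 4 and 5 we prove that, if $Y_S$ is not linear, then $S$ owns at least two pairs which are not separated. There are then at most $\frac12\big(\binom n2-L\big)$ such right components, and the same bound holds for the left ones. The total is at most $\binom n2$, as claimed.

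\emph{Step 4: two sources $C_1,C_2$, with $|C_1|\ge2$.}
We show that all pairs $\{i,j\}$ with $i\in C_1$ and $j\in C_2$ are owned by $S$ and not separated. There are at least two of them.

Let $S'\subseteq S$ be tight with $i,j\in N[S']$. Since $C_1$ and $C_2$ are sources, $S'$ meets both. If $C_1\not\subseteq S'$, the unique vertex of $\partial S'$ lies in $C_1$. But a path from $S'\cap C_2$ to $w$ avoids $C_1$ and leaves $S'$, a contradiction. So $C_1\subseteq S'$, and likewise $C_2\subseteq S'$. In $A^*[N[S'],S']$, the rows indexed by $C_1$ are dependent, and so are those indexed by $C_2$. This matrix has $|S'|+1$ rows, so its rank is at most $|S'|-1$. It has a non-zero null vector, and ($*$) gives $S'=S$. Thus $S$ owns $\{i,j\}$.

Suppose that $z$ separates $\{i,j\}$. There is a closed walk through $i$ inside $C_1$, so $z\in C_1$. A path from $j$ to $w$ avoids $C_1$. A path from $w$ to $j$ also avoids $C_1$, since otherwise its final part would stay in $S$ and enter the source $C_2$. These two paths form a closed walk through $j$ which avoids $z$, a contradiction.

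\emph{Step 5: one source $C$.}
Now each $g\in C$ reaches all of $S$ inside $S$. If $w$ had a single in-neighbor $y$ in $S$, then $y\to w$ would be a bridge, and the equation $A_{wy}v_y=0$ would force $A_{wy}=0$ on $Y_S$. Such components have been discarded, so $w$ has two distinct in-neighbors $y_1,y_2\in S$. For $t=1,2$, choose a path $P_t$ inside $S$ from some $g_t\in C$ to $y_t$, meeting $C$ only at $g_t$. If $y_t\in C$, this path is the single vertex $g_t=y_t$. We make three observations.

First, $S$ owns $\{g_t,w\}$. Indeed, let $S'\subseteq S$ be tight with $g_t,w\in N[S']$. Then $\partial S'=\{w\}$ and $g_t\in S'$. So $S'$ contains every vertex reachable from $g_t$ inside $S$, and $S'=S$.

Second, $S$ owns $\{g_t,y_t\}$ if some path from $g_t$ to $w$ avoids $y_t$. Let $S'\subseteq S$ be tight with $g_t,y_t\in N[S']$. If $y_t\in S'$, then $w\in N[S']$ and the first observation gives $S'=S$. Otherwise $\partial S'=\{y_t\}$ and $g_t\in S'$, so every path from $g_t$ to $w$ meets $y_t$, which is excluded.

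Third, $\{g_t,x\}$ is not separated for $x\in\{y_t,w\}\sm\{g_t\}$. A separating vertex $z$ would lie on the path from $g_t$ to $x$ given by $P_t$, extended to $w$ if $x=w$. Hence $z\in S\sm C$. A path from $w$ to $g_t$ avoids $S\sm C$, since otherwise its final part would stay in $S$ and enter the source $C$. This path, preceded by the edge $y_t\to w$ if $x=y_t$, is a walk from $x$ to $g_t$ avoiding $z$, a contradiction.

If $g_1\ne g_2$, the two required pairs are $\{g_1,w\}$ and $\{g_2,w\}$. If $g_1=g_2=g$, take a shortest path from $g$ to $w$. Before reaching $w$ it visits only one in-neighbor of $w$, so it avoids some $y_t$. The two pairs are then $\{g,w\}$ and $\{g,y_t\}$.

\emph{Step 6: conclusion.}
Summing (\ref{eq:component}) over the remaining components gives $\beta_r\le\binom n2q^{-2}+2n^3q^{-3}$. By Prop.~\ref{prop:reduction},
\[ \eps(\G,q)\le\frac{n(n-1)}{2q}+\frac{5n}q+\frac{n^2(4n+9)}{2q^2}\,. \]
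We may assume that $2q>n(n+17)$, as otherwise there is nothing to prove. The last term is then at most $4n/q$, and the total is at most $n(n+17)/(2q)$.
$\hfill\blacksquare$\\

\textbf{Proof of Theorem~\ref{thm:connected}}:
By $s$-connectivity, every non-empty $S$ has $|\partial S|\ge s$ or $N[S]=V$. The same holds in the reversed graph, where we write $N^-[S]$ for $N[S]$.

Choose sets $\{r\}=R_1\subset\dots\subset R_s$ with $|R_j|=j$. Let $f_j$ be the probability that the columns of $A$ outside $R_j$ are dependent. Every non-empty $S\subseteq V\sm R_s$ has $|\partial S|\ge s$. By (\ref{eq:dim}) and Lemma~\ref{lem:bezout}(iii), applied to the maximal minors,
\[ f_s\le(n/q)^{s+1}\,. \]

Now fix $j<s$. Write $R_{j+1}=R_j\cup\{t\}$ and $B=N[\{t\}]$. For $d\ge1$, let $Z_d\subseteq\K^m$ be the set where $A[V\sm B,V\sm R_{j+1}]$ has a left kernel of dimension at least $d$. It is defined by minors, and we claim that its codimension is at least $s-j+d$.

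Let $S\subseteq V\sm B$ be non-empty. Then $t\notin N^-[S]$. Consequently $N^-[S]$ has at least $|S|+s$ elements, of which at most $j$ lie in $R_{j+1}$. As in (\ref{eq:dim}), the pairs $(A,[\vt u])$ such that $\vt u$ has support $S$ and annihilates the columns outside $R_{j+1}$ form a set of dimension at most
\[ m-(|S|+s-j)+(|S|-1)=m-(s-j+1)\,. \]
For $A\in Z_d$, let $S$ be the support of a generic vector of the left kernel in question. The fiber over $A$ for this $S$ has dimension at least $d-1$. There are finitely many sets $S$, so the claim follows. Hence $\prob(A\in Z_d)\le(n/q)^{s-j+d}$.

Condition on the columns outside $R_{j+1}$, and suppose that they are independent. The vectors annihilating them form a space of dimension $j+1$. Let $d$ be the dimension of its subspace vanishing on $B$. Column $t$ is uniform among the vectors supported within $B$, so it lies in the span of the conditioned columns with probability $q^{-(j+1-d)}$. Therefore
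\begin{align*}
f_j-f_{j+1}&\le q^{-(j+1)}+\sum_{d=1}^{j+1}q^{-(j+1-d)}(n/q)^{s-j+d}\\
&\le q^{-(j+1)}+2(n/q)^{s+1}\,,
\end{align*}
where we used $\sum_{i\ge0}n^{-i}\le2$. Summing over $j$ gives $f_1\le2q^{-2}+2s(n/q)^{s+1}$.

The same bound holds for $A^T$. By the description of $X$ in Step~1 above, $q\beta_r\le4/q+4sn^{s+1}/q^s$. We may assume that $q>6n$, so that $9n^2/(2q^2)\le n/q$, and Prop.~\ref{prop:reduction} gives the result.
$\hfill\blacksquare$\\

\textbf{Proof of Theorem~\ref{thm:tree}}:
Take as $r$ a leaf of the tree, and root the tree at $r$. We perform Gaussian elimination from the leaves upwards, pairing a vertex with its parent when its pivot vanishes. A similar pairing appears in the diagonalization of trees by Jacobs and Trevisan \cite{JT}.

We maintain a set $D$, initially empty, with $A[D]$ invertible. We visit the vertices $k\ne r$, children before parents, and skip those already in $D$. Let $p$ be the parent of $k$.
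\begin{itemize}
\item If $A[D\cup\{k\}]$ is invertible, add $k$ to $D$. Otherwise, call $k$ \emph{delayed}.
\item If $k$ is delayed and $p\in D$, abort.
\item If $k$ is delayed and $p\notin D$, add both $k$ and $p$ to $D$ when $A[D\cup\{k,p\}]$ is invertible, and abort when it is not.
\end{itemize}
If the process does not abort, it ends with $D=V\sm\{r\}$ or $D=V$, and (\ref{eq:X}) is false.

Before each visit, the process has examined only entries of $A[D]$, so all other weights are conditionally independent and uniform. The Schur complement $\Sigma$ of $A[D]$ is $A[V\sm D]$ minus a function of the remaining entries. Thus $\Sigma_{kk}$ is uniform, and $k$ is delayed with conditional probability $1/q$.

If $p\notin D$, then $\Sigma_{kk}$, $\Sigma_{kp}$ and $\Sigma_{pk}$ are independent and uniform, because the tree is bidirectional. An abort requires $\Sigma_{kk}=0$ and $\Sigma_{kp}\Sigma_{pk}=0$. This has probability at most $2/q^2$ for each $k$.

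If $p\in D$, then $p$ was added together with a delayed sibling of $k$, since $p$ itself has not been visited. Two given siblings are both delayed with probability at most $1/q^2$. Each vertex other than $r$ has at most $\Delta-2$ siblings, so there are at most $(n-1)(\Delta-2)/2$ pairs of siblings.

Altogether $q\beta_r\le(\Delta/2+1)n/q$. We may assume that $q>8n$, so that $9n^2/(2q^2)\le n/q$, and Prop.~\ref{prop:reduction} gives the result.
$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:stop}}:
The choice $Q=\chi$ shows that $\tilde n_r\le n$. Fix $A$ and a monic $Q$ of degree $j<n$. The left side of (\ref{eq:stop}) is the linear form $\varphi_k=\vt e_r^TQ(A)A^k$ evaluated at $\vt x(0)$.

If $\varphi_0,\dots,\varphi_{j+\zeta-1}$ are independent, then (\ref{eq:stop}) has probability $q^{-j-\zeta}$. Otherwise they span all the $\varphi_k$, because $\varphi_{k+1}=\varphi_kA$. In that case (\ref{eq:stop}) extends to all $k\ge0$, and it implies that $H^{(r)}_n$ is singular.

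There are $q^j$ choices of $Q$ for each $j<n$. So the probability that $H^{(r)}_n$ is invertible and $\tilde n_r<n$ is at most $nq^{-\zeta}$. This gives the first bound, and a sum over $r$ gives the second.
$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:lower}}:
Suppose that $s+1$ pairwise non-adjacent vertices have the same $s$ neighbors and the same self-loop weight $\lambda$. Some non-zero vector supported on them is annihilated by the rows of the $s$ neighbors. It is an eigenvector for $\lambda$ with a zero entry, so some agent fails. Some agent also fails if the only edge leaving a set $S$ has weight zero, because $A$ then has an eigenvector supported within $S$.

In a tree, all $2(n-1)$ directed edges are bridges. Moreover, $k$ independent uniform elements of $\F_q$ are distinct with probability at most $e^{-\binom k2/q}$. If the tree has $P$ pairs of leaves with a common neighbor, it follows that
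\[ 1-\eps(\G,q)\le e^{-(2(n-1)+P)/q}\,. \]
In (a), $P=\binom{n-1}2$ and $2(n-1)+P\ge n^2/2$. In (c), $P\ge b\binom{\Delta-2}2\ge n(\Delta-4)/2$, so $2(n-1)+P\ge\Delta n/2-2$.

In (b), success requires that no value occurs more than $s$ times among the $\nu=n-s$ self-loop weights of the larger side. This is impossible if $\nu>sq$. If $\nu\le sq$, then $(1-1/q)^\nu\ge4^{-s}$, and a given value occurs exactly $s+1$ times with probability at least
\[ \binom{\nu}{s+1}\frac{4^{-s}}{q^{s+1}}\ge c_s\Big(\frac nq\Big)^{s+1}. \]
Mallows' inequality \cite{Mallows} states that multinomial counts $X_i$ satisfy $\prob(X_i\le a_i\ \forall i)\le\prod_i\prob(X_i\le a_i)$. Applied to the $q$ values, it bounds the success probability by $e^{-c_sn^{s+1}/q^s}$.
$\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{DV} G.~A. Di Luna and G.~Viglietta. Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability. arXiv:2611.01761, 2026.
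\bibitem{Eberly} W.~Eberly. Early termination over small fields. In \emph{Proc. ISSAC}, 2003.
\bibitem{GY} F.~Garin and Y.~Yuan. Distributed privacy-preserving network size computation: A system-identification based method. In \emph{Proc. 52nd IEEE CDC}, 2013. arXiv:1309.3151.
\bibitem{HJL} U.~Helmke, J.~Jordan, and J.~Lieb. Probability estimates for reachability of linear systems defined over finite fields. \emph{Adv. Math. Commun.}, 10, 2016.
\bibitem{HOT} J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis. Distributed anonymous discrete function computation. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{JT} D.~P. Jacobs and V.~Trevisan. Locating the eigenvalues of trees. \emph{Linear Algebra Appl.}, 434, 2011.
\bibitem{LR} G.~Lachaud and R.~Rolland. On the number of points of algebraic sets over finite fields. \emph{J. Pure Appl. Algebra}, 219, 2015. arXiv:1405.3027.
\bibitem{LO} K.~Luh and S.~O'Rourke. Eigenvectors and controllability of non-Hermitian random matrices and directed graphs. arXiv:2004.10543, 2020.
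\bibitem{Mallows} C.~L. Mallows. An inequality involving multinomial probabilities. \emph{Biometrika}, 55, 1968.
\bibitem{Massey} J.~L. Massey. Shift-register synthesis and BCH decoding. \emph{IEEE Trans. Inform. Theory}, 15, 1969.
\bibitem{Porfiri} M.~Porfiri. Validity and limitations of the detection matrix to determine hidden units and network size from perceptible dynamics. \emph{Phys. Rev. Lett.}, 124:168301, 2020.
\bibitem{Salmond} D.~Salmond, A.~Grant, I.~Grivell, and T.~Chan. On the rank of random matrices over finite fields. arXiv:1404.3250, 2014.
\bibitem{SH} S.~Sundaram and C.~N. Hadjicostis. Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem{Tang} X.~Tang, W.~Huo, Y.~Yuan, X.~Li, L.~Shi, H.~Ding, and J.~Kurths. Dynamical network size estimation from local observations. \emph{New J. Phys.}, 22:093031, 2020.
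\bibitem{VPS} D.~Varagnolo, G.~Pillonetto, and L.~Schenato. Distributed cardinality estimation in anonymous networks. \emph{IEEE Trans. Automat. Control}, 59, 2014.
\end{thebibliography}

\end{document}
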